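# Good-Turing Without a Clock: A Short Proof of Asymptotically Optimal Probability Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlitsky, Santhanam, and Zhang showed that a linear-time estimator with no knowledge of the alphabet can asymptotically match the per-symbol probability that the best distribution gives to the pattern of any sequence. We prove their theorem more simply, with the same rate and complexity and a smaller constant. The idea is to let the smoothing in the Good-Turing formula depend on a symbol's count instead of on time. The estimator's weights then telescope exactly, and only its normalizer has to be bounded. We also prove their sharper bound for computationally unrestricted estimators without the Hardy-Ramanujan theorem.

## 1. Introduction

You hang a lamp in the garden and record the moths that come to it. By midnight one species has turned up forty times, and thirty others have turned up once each. What should you expect of the next moth?

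For the common species, its own count is a good guide. For the rare ones, Good and Turing [4] recommend looking at how many species share each count. If $\varphi_r$ species were seen $r$ times, their rule gives each of them weight $(r+1)\varphi_{r+1}/\varphi_r$. This ratio is erratic when the $\varphi$'s are small, so it has to be smoothed.

Orlitsky, Santhanam, and Zhang [8] proved that suitable smoothing makes the rule asymptotically optimal. They judge an estimator $q$ by its worst-case sequence attenuation $R^n(q)$, the largest factor by which it falls short of the best distribution on $n$ observations. Their main result [8, Theorem 4] is an estimator that uses a constant number of operations per symbol and satisfies
$$R^n(q)\le 2^{10n^{2/3}}\qquad\text{for all } n.$$
Its per-symbol attenuation therefore tends to one. A second, much slower, estimator [8, Theorem 5] satisfies $R^n(q)\le e^{C\sqrt n}$, where $C=4\pi/(\sqrt3(2-\sqrt2))\approx12.39$.

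Later work improved the second result. Mixing over block lengths gives a short route to it once integer partitions have been counted. The resulting bound is attributed in [6] to Santhanam [11], and Hutter [7] studies such conversions in general. Finer arguments show that the best exponent is $n^{1/3}$ up to logarithmic factors [1, 12]. These arguments do not provide a linear-time estimator, and for that result the simplest proof we know of is still the original one [8, 9].

That proof replaces $\varphi_r$ at time $n$ by $\max(\varphi_r,\lceil n^{1/3}\rceil)$. Because the threshold moves, it needs a family of potential functions, a normalizer bound for each, and a separate estimate of the loss whenever one potential replaces another.

We replace $\varphi_r$ by $\max(\varphi_r,r)$. There is then one potential function, no schedule, and no switching loss. Section 3.1 gives the resulting proof, which uses only the counting bound of Section 2. That bound and the use of a product potential come from [8]. Orlitsky and Suresh [10] compare $r$ with $\varphi_{r+1}$ to choose between the Good-Turing and empirical estimates, and analyze the expected loss of one prediction. Our contribution is to build such a comparison into the potential, where it yields a guarantee for every sequence.

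The remaining sections are independent of this simplification. Section 3.2 proves the square-root bound by a variant of the known mixture argument, whose only saving is that no partitions need be counted. Section 4 verifies the two bounds for the particular estimators defined in [8], following the plan of that paper. Section 5 gives examples.

## 2. Definitions and a counting bound

We use the framework of [8].

**Patterns** To form the *pattern* of a sequence, number its distinct symbols $1,2,\ldots$ in order of first appearance. Thus *banana* has pattern $123232$. By grouping the positions that carry the same symbol, we identify length-$n$ patterns with set partitions of $\{1,\ldots,n\}$. We write $\psi_1^i$ for the first $i$ entries of a pattern $\psi$.

The *multiplicity* of a symbol is its number of occurrences. For $r\ge1$, the *prevalence* $\varphi_r$ is the number of symbols of multiplicity $r$. A length-$n$ pattern has $\sum_r r\varphi_r=n$.

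**Estimators** Given a pattern $\psi$ with $m$ distinct symbols, an *estimator* $q$ specifies a distribution $q(\cdot\mid\psi)$ on $\{1,\ldots,m+1\}$, where $m+1$ stands for a new symbol. It gives a whole pattern the probability
$$q(\psi_1^n)=\prod_{i=0}^{n-1}q(\psi_{i+1}\mid\psi_1^i).$$

**Attenuation** Let $p(\psi)$ be the probability that independent draws from a distribution $p$ have pattern $\psi$. Let $\hat p(\psi)=\sup_p p(\psi)$, the supremum being over all distributions, discrete or not. Set
$$R(q,\psi)=\frac{\hat p(\psi)}{q(\psi)},\qquad R^n(q)=\max_{\psi\text{ of length }n}R(q,\psi),\qquad R^*(q)=\limsup_{n\to\infty}R^n(q)^{1/n}.$$
Always $R^*(q)\ge1$, since $p$ and $q$ both sum to one over patterns of each length.

**A counting bound** Permuting the $n$ positions carries a pattern $\psi$ to exactly those patterns that have the same prevalences. A permutation fixes $\psi$ precisely when it only rearranges positions within blocks and exchanges blocks of equal size. The number of patterns with the prevalences of $\psi$ is therefore
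$$N(\psi)=\frac{n!}{\prod_r (r!)^{\varphi_r}\varphi_r!}.$$
A permutation-invariant distribution makes these patterns equally likely, so it gives $\psi$ probability at most $1/N(\psi)$. In particular,
$$\hat p(\psi)\le\frac1{N(\psi)}=\frac1{n!}\prod_r (r!)^{\varphi_r}\varphi_r!. \tag{1}$$

## 3. Two estimators with attenuation one

### 3.1. A linear-time estimator

After observing $\psi$, give weight $w_0$ to the new symbol and weight $w_r$ to each symbol of multiplicity $r\ge1$, where
$$w_0=\varphi_1+1,\qquad w_r=(r+1)\,\frac{\max(\varphi_{r+1}+1,\;r+1)}{\max(\varphi_r,\;r)}.$$
The estimator $q_{\rm lin}$ divides these weights by their total $S(\psi)$.

Put $x_0=1$ and $x_r=\min(1,\varphi_r/r)$ for $r\ge1$. Collecting the symbols of multiplicity $r-1$ into one term gives
$$S(\psi)=\sum_{r\ge1} r\,x_{r-1}\max(\varphi_r+1,\,r). \tag{2}$$
An observation changes one multiplicity, at most two prevalences, and at most three terms of (2). Hence updating the estimator, or evaluating any one of its conditional probabilities, takes a constant number of arithmetic operations.

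**Theorem 1** For all $n$,
$$R^n(q_{\rm lin})\le \exp\big(3^{5/3}n^{2/3}\big)\le 2^{9.01\,n^{2/3}}.$$
In particular, $R^*(q_{\rm lin})=1$.

**Proof** Define
$$W(\psi)=\prod_{r\ge1}\ \prod_{j=1}^{\varphi_r}\big(r!\,\max(j,r)\big).$$
This equals $1$ for the empty pattern, and (1) gives $W(\psi_1^n)\ge n!\,\hat p(\psi_1^n)$.

Appending a new symbol multiplies $W$ by $w_0$. Appending a symbol of multiplicity $r\ge1$ removes the factor $r!\max(\varphi_r,r)$ and inserts the factor $(r+1)!\max(\varphi_{r+1}+1,r+1)$, so it multiplies $W$ by $w_r$. Thus $q_{\rm lin}(\psi_1^n)=W(\psi_1^n)/\prod_{i=0}^{n-1}S(\psi_1^i)$, and
$$R(q_{\rm lin},\psi_1^n)\le\prod_{i=0}^{n-1}\frac{S(\psi_1^i)}{i+1}. \tag{3}$$

We now bound $S$ for a pattern of length $i$. Let $d_r=\varphi_r-(r-1)x_r$. Then $d_r\ge0$ because $rx_r\le\varphi_r$, and $r+d_r\ge\varphi_r+1$ because $x_r\le1$. Hence
$$x_{r-1}\max(\varphi_r+1,r)\le x_{r-1}(r+d_r)\le r\,x_{r-1}+d_r. \tag{4}$$
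Write $a_r=rx_r=\min(\varphi_r,r)$ and $A=\sum_{r\ge1}a_r$. Substituting (4) in (2),
$$S\le\sum_{r\ge1}\big(r^2x_{r-1}+r\varphi_r-r(r-1)x_r\big)=i+\sum_{r\ge0}(3r+1)x_r\le i+1+4A. \tag{5}$$

The partial sums $A_r=a_1+\cdots+a_r$ are at most $r(r+1)/2$, so $A_{r-1}+A_r\le r^2$. Applying concavity of the square root on each interval $[A_{r-1},A_r]$,
$$\frac{(2A)^{3/2}}{3}=\int_0^A\sqrt{2u}\,du\le\sum_{r\ge1}a_r\sqrt{A_{r-1}+A_r}\le\sum_{r\ge1}r\varphi_r=i.$$
Therefore $4A\le2(3i)^{2/3}$. By (3) and (5),
$$\ln R^n(q_{\rm lin})\le\sum_{i=0}^{n-1}\frac{2(3i)^{2/3}}{i+1}\le 2\cdot3^{2/3}\sum_{j=1}^n j^{-1/3}\le3^{5/3}n^{2/3}.\qquad\square$$

### 3.2. A mixture estimator

If computation is unrestricted, a mixture does better [6, 11]. We form one from independent geometric prevalences, a device familiar from Fristedt's work on random partitions [3].

For real $k>0$, let $G_k$ be the law of independent variables $\varphi_1,\varphi_2,\ldots$ with
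$$\Pr(\varphi_r=j)=(1-e^{-r/k})\,e^{-rj/k},\qquad j\ge0.$$
Almost surely only finitely many are nonzero, since $\sum_r e^{-r/k}<\infty$.

Generate an infinite pattern as follows. Choose an integer $k\ge1$ with probability $2^{-k}$, draw prevalences from $G_k$, choose uniformly a pattern having those prevalences, and append $111\ldots$. The estimator $q_{\rm mix}$ uses the conditional probabilities of this process.

**Theorem 2** For all $n$,
$$R^n(q_{\rm mix})\le\exp\big(3.34\lceil\sqrt n\,\rceil\big)\le e^{7\sqrt n}.$$

**Proof** Let $\psi$ have length $n$ and prevalences $\varphi$. Since $\ln(1-e^{-u})$ is increasing and has integral $-\sum_j j^{-2}=-\pi^2/6$ over $(0,\infty)$,
$$G_k(\varphi)=e^{-n/k}\prod_{r\ge1}(1-e^{-r/k})\ge\exp\Big(-\frac nk-\frac{\pi^2k}6\Big). \tag{6}$$
For every integer $k\ge1$, the construction and (1) give
$$q_{\rm mix}(\psi)\ge 2^{-k}G_k(\varphi)/N(\psi)\ge2^{-k}G_k(\varphi)\,\hat p(\psi).$$
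Take $k=\lceil\sqrt n\,\rceil$, so that $n/k\le k$, and note that $\ln2+1+\pi^2/6<3.34$. $\square$

## 4. The original estimators

Theorems 1 and 2 attain both guarantees of [8] with different estimators. For completeness we also prove the bounds for $q_{1/3}$ and $q_{1/2}$ themselves. Each changes its rule at prescribed times, and, as in [8], we must account for the changes.

### 4.1. A moving threshold

Let $W_c$ be defined like $W$, with $\max(j,c)$ in place of $\max(j,r)$. Put $c_i=\lceil i^{1/3}\rceil$. The estimator $q_{1/3}$ gives each possible $i$th symbol $a$ the weight $W_{c_i}(\psi_1^{i-1}a)/W_{c_i}(\psi_1^{i-1})$ and divides by the total weight $S_i$.

**Theorem 3** ([8, Theorem 4]) For all $n$, $R^n(q_{1/3})\le2^{10n^{2/3}}$.

**Proof** Telescoping and (1) give
$$R(q_{1/3},\psi_1^n)\le\prod_{i=1}^n\frac{S_i}{i}\cdot\prod_{i=1}^{n-1}\frac{W_{c_{i+1}}(\psi_1^i)}{W_{c_i}(\psi_1^i)}. \tag{7}$$
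For a pattern of length $\ell$, let $b_r=\min(\varphi_r,c)$, with partial sums $B_r\le cr$ and total $B$. Then
$$B^2=\sum_r b_r(B_{r-1}+B_r)\le2c\ell.$$

To bound $S_i$, take $c=c_i$, $x_0=1$, $x_r=b_r/c$, and $d_r=\varphi_r-(c-1)x_r$. Again $d_r\ge0$ and $c+d_r\ge\varphi_r+1$, so as in (4) and (5),
$$S_i\le\sum_{r\ge1}r(cx_{r-1}+d_r)=i-1+\sum_{r\ge0}(c+r)x_r\le i+(c-1)+\sqrt{2ci}+\frac ic.$$
Since $i^{1/3}\le c\le(4i)^{1/3}$ and $c-1\le c^2/4$, this is at most $i+3.5\,i^{2/3}$. The first product in (7) is thus at most $\exp(5.25\,n^{2/3})$.

A factor of the second product differs from $1$ only when $i=c^3$ for an integer $c$. It then equals $(1+1/c)^B\le e^{\sqrt2\,c}$. There are at most $n^{1/3}$ such factors, each with $c\le n^{1/3}$, so their product is at most $\exp(\sqrt2\,n^{2/3})$. Finally, $5.25+\sqrt2<10\ln2$. $\square$

### 4.2. A doubling horizon

Let $P(t)$ be the number of prevalence sequences of length-$t$ patterns, that is, the number of partitions of the integer $t$. Let $U_t$ be the distribution giving each length-$t$ pattern $\psi$ probability $1/(P(t)N(\psi))$. For a shorter pattern, $U_t$ denotes its probability as a prefix. For $t=1,2,4,\ldots$, the estimator $q_{1/2}$ predicts positions $t+1,\ldots,2t$ by the conditional probabilities of $U_{2t}$.

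**Theorem 4** ([8, Theorem 5]) For all $n$,
$$R^n(q_{1/2})\le\exp\Big(\frac{4\pi}{\sqrt3(2-\sqrt2)}\sqrt n\Big).$$

**Proof** Sum (6) over the prevalence sequences of length-$t$ patterns, with $k=\sqrt{6t}/\pi$. The sum is at most one, so $P(t)\le\exp(\pi\sqrt{2t/3})$. This classical elementary bound (see [2]) takes the place of the Hardy-Ramanujan theorem [5].

Let $L<2n$ be the least power of two that is at least $n$. Telescoping gives
$$q_{1/2}(\psi_1^n)=U_L(\psi_1^n)\prod_{t=1,2,4,\ldots,L/2}\frac{U_t(\psi_1^t)}{U_{2t}(\psi_1^t)}.$$
By (1), $U_L\ge p/P(L)$ on length-$L$ patterns for every $p$. Summing over the extensions of $\psi_1^n$ and taking the supremum over $p$ gives $U_L(\psi_1^n)\ge\hat p(\psi_1^n)/P(L)$.

Under $U_{2t}$, the law of the first $t$ positions is permutation invariant. Hence $U_{2t}(\psi_1^t)\le1/N(\psi_1^t)=P(t)\,U_t(\psi_1^t)$. It follows that
$$R^n(q_{1/2})\le\prod_{t=1,2,4,\ldots,L}P(t)\le\exp\Big(\frac{\pi\sqrt{2/3}\,\sqrt{2n}}{1-2^{-1/2}}\Big),$$
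which is the stated bound. $\square$

## 5. Examples

We evaluate $q_{\rm lin}$ on three of the test sequences of [8].

After $n\ge2$ copies of one symbol, that symbol has weight $(n+1)^2/n$ and a new one has weight $1$. A new symbol is therefore predicted with probability about $1/n$. More generally, every prefix of a pattern with $m$ distinct symbols has $A\le m$. Since the $i=0$ factor of (3) is $1$, inequality (5) gives
$$R(q_{\rm lin},\psi_1^n)\le\exp\Big(4m\sum_{j=2}^n\frac1j\Big)\le n^{4m}.$$
On a fixed finite alphabet, the sequence attenuation is thus polynomial, although the estimator is not told the alphabet size.

After $n$ distinct symbols, a new symbol has weight $n+1$ and the old ones have total weight $4$. The probability of a new symbol is $(n+1)/(n+5)$.

After $aabbcc\ldots$ of even length $n\ge4$, a new symbol has probability $1/10$, whereas $q_{1/3}$ gives it $1/4$. Both estimators have attenuation one, so asymptotic optimality does not determine the prediction on this sequence.
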